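# On the Joint Value of Examples and Partial Information for Learning Sobolev Classes

Claude

*Autonomous unpublished manuscript*

A learner receives $m$ noise-free, uniformly distributed examples of a target in the Sobolev class $W_p^{r,l}$, where $2\le p<\infty$ and $r>l/p$. It also receives the values of $n$ linear functionals fixed in advance. We determine the order of the smallest attainable $L_q$-loss jointly in $m$ and $n$, logarithms included, for $p<q<p(1+r/l)$, and also for $q>p(1+r/l)$ when $l\ge3$. For $p=2$ the upper bounds assume that $m$ is at most polynomial in $n$. The two kinds of information reinforce each other. In the first range, $n$ examples alone or $n$ functionals alone give the order $n^{-r/l+1/p-1/q}$, while together they give $n^{-r/l}$. A univariate example shows that in the second range the order depends on $r$ and $l$ through more than their ratio.

*Key Words:* PAC learning; partial information; information-based complexity; Sobolev classes; lower bounds.

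## 1. INTRODUCTION

Ratsaby and Maiorov [14, 15] extended the PAC model by giving the learner, besides $m$ random examples of a target $g$, the value $N(g)\in\mathbb R^n$ of a linear information operator. One of their aims was to compare the worth of these two resources. For the Sobolev class $W_p^{r,l}$ on $[0,1]^l$ and $q\le p$, they bounded the $L_q$-loss of a learner with hypothesis classes of pseudo-dimension $d$, at confidence $1-\delta$, by

$$\frac{C}{(n+d)^{r/l}}+C\sqrt{\frac{d\log^2d\,\ln m+\ln(1/\delta)}{m}}.$$

Minimizing this expression led them to polynomial rates of exchange between $m$ and $n$, governed by $r/l$. Their lower bound concerns the first term only, so it does not say how well the examples and the functionals can be used together.

This paper gives lower bounds which hold for every linear operator and every learner, along with learners which attain them. The main phenomenon appears for $2\le p<q$. Here $n$ optimal functionals give the loss $n^{-r/l+1/p-1/q}$, the order of the Gelfand width (cf. Pinkus [13]). Krieg, Novak, and Sonnleitner [8] showed that $n$ random examples give the same order. One might expect that having both only doubles $n$. In fact it improves the exponent, as the following example illustrates.

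EXAMPLE 1 (A finite domain). The *target* is a vector $g\in\mathbb R^{4n}$ with $\|g\|_2\le1$, and the *loss* is measured in the maximum norm. The *sample* consists of $n$ random coordinates $g(x_k)$. It misses a given coordinate with probability at least $3/4$, so by itself it leaves a constant loss. The same holds for any $n$ fixed functionals, since their kernel contains a unit vector with a coordinate at least $\sqrt3/2$.

*Partial information.* Take a matrix $G$ of rank at most $n$ such that all entries of $I-G$ are $O(n^{-1/2})$, and reveal $Gg$. The learner outputs

$$\hat h=Gg+(I-G)\sum_{k=1}^n4g(x_k)e_{x_k}.$$

This estimate is unbiased, and each example has little influence on any one coordinate. Lemma 1 below shows that the loss is $O(\sqrt{\ln n/n})$.

The closest earlier results concern *randomly chosen* functionals. Mathé [12] and Heinrich [5] showed that these can beat the Gelfand width but cannot beat $n^{-r/l}$. Kunsch and Wnuk [9] obtained sharp bounds for nonadaptive random functionals on finite-dimensional $\ell_p$-balls, $2\le p<q$. In our setting the functionals are fixed and the worst target may depend on them. The randomness comes from the example points, which the learner does not choose.

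Several of our tools are borrowed. The matrices $G$ go back to Kashin [7] and Höllig [6], and they are used here as control variates. The division of functionals among scales follows Maiorov [11]. Hiding a sparse vector in Gaussian noise is the method of Donoho and Johnstone [4], also used in [9]. Lemma 2 is a block version of a lemma of Cohen et al. [3]. The usefulness of close pairs of random design points is known from variance estimation (cf. Shen, Gao, Witten, and Han [16]).

## 2. THE FRAMEWORK

Throughout, $2\le p<\infty$, and $r,l$ are positive integers with $r>l/p$. The class $W_p^{r,l}$ is the unit ball of the norm $\|f\|_W=\max_{|k|\le r}\|\partial^kf\|_{L_p([0,1]^l)}$. Its members are continuous. The points of $X=(x_1,\dots,x_m)$ are independent and uniform on $[0,1]^l$. We fix $0<\delta\le1/2$.

DEFINITION 1 (Minimal learning error). For $m,n\ge1$, let $\mathcal E_{m,n,q}$ be the infimum of the $\varepsilon$ with the following property. There are a linear operator $N$ with values in $\mathbb R^n$ and a measurable, possibly randomized, algorithm which computes $\hat h$ from $N(g)$ and $\{(x_k,g(x_k))\}_{k=1}^m$, such that

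$$\mathbf P\big(\|g-\hat h\|_{L_q}\le\varepsilon\big)\ge1-\delta\qquad\text{for every }g\in W_p^{r,l}.$$

*Remark.* As in [15], $N$ is deterministic and does not depend on the sample. The hypotheses are unrestricted, so our lower bounds apply to the learners of [15] for every $d$. Our learners use finite-dimensional linear hypothesis classes, but they do not minimize the empirical loss.

We write

$$s=\frac rl,\quad\theta=\frac1p-\frac1q,\quad\beta=1-\frac pq,\quad\kappa=s+1-\frac1p,\quad K=m+n,\quad\rho=\frac{K^2}{mn}.$$

Thus $\rho\ge4$ measures the imbalance between the resources. Constants $c,C,C_i$, and those implied by $\asymp$, do not depend on $m$ or $n$. For $a\in\mathbb R^d$ put $|a|_v=d^{-1/v}\|a\|_v$.

There are $M_j=2^{lj}$ dyadic cubes of generation $j$. Let $V_j$ consist of the functions which are polynomials of degree less than $r$ on each of them. The orthogonal projections $\Pi_j$ onto $V_j$ are uniformly bounded in $L_p$, and (cf. Birman and Solomjak [2])

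$$\|f-\Pi_jf\|_{L_v}\le CM_j^{-s+1/p-1/v}\|f\|_W,\qquad p\le v\le\infty.\tag{1}$$

Put $V_{-1}=\{0\}$. Scaling a basis of $V_1\ominus V_0$ (cf. Alpert [1]) gives orthogonal bases $\psi_j=(\psi_{j,i})_{i\le d_j}$ of $V_j\ominus V_{j-1}$, with $d_j\asymp M_j$ and $\int\psi_{j,i}^2=1/M_j$. For $j\ge1$ each basis function is supported in one cube of generation $j-1$. With $a_j(f)=M_j\int f\psi_j$ we have $(\Pi_j-\Pi_{j-1})f=\langle a_j(f),\psi_j\rangle$ and

$$\|\psi_j(x)\|_1\le C,\qquad|a_j(f)|_v\le C\|f\|_{L_v},\qquad\|\langle a,\psi_j\rangle\|_{L_v}\le C|a|_v.\tag{2}$$

By [8, Theorem 1], for $p\le v\le\infty$ there is an algorithm which uses only $m$ examples and returns $h$ with

$$\mathrm E\|g-h\|_{L_v}\le Cm^{-s+1/p-1/v},\qquad g\in W_p^{r,l}.\tag{3}$$

Using only the larger resource, we obtain from (1) and (3)

$$\mathcal E_{m,n,q}\le CK^{-s+\theta},\qquad q\ge p.\tag{4}$$

## 3. THE MINIMAL LEARNING ERROR

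The gain over (4) is expressed by

$$\Gamma_1=\max\Big\{1,\frac{K^{1/p}}{\sqrt{\rho\ln\rho}}\Big\},\qquad\Gamma_2=\max\Big\{1,\frac{K^{1/p}}{\sqrt{\rho\ln K}}\Big\}.$$

The upper bounds in the first two theorems use the following condition. The lower bounds do not need it.

**(A)** Either $p>2$, or $m\le n^A$ for a fixed $A\ge1$, on which the constants may depend.

THEOREM 1. *Let $p<q<p(s+1)$ and assume* (A). *Then in every dimension $l$,*

$$\mathcal E_{m,n,q}\asymp K^{-s+\theta}\,\Gamma_1^{-\beta}.$$

*The lower bound holds for all $p<q\le\infty$.*

THEOREM 2. *Let $p(s+1)<q\le\infty$ and assume* (A). *If $l\ge3$, then*

$$\mathcal E_{m,n,q}\asymp K^{-s+\theta}\,\Gamma_2^{-(s-\theta)/\kappa}.$$

*The upper bound holds for all $l$. For $l=2$ the lower bound holds with an additional factor $(\ln K)^{-(s-\theta)}$.*

THEOREM 3. *Let $l=1$, $r\ge3$ and $n\ge2$. Then $\mathcal E_{n,n,q}\asymp n^{-r}$ for $1\le q<\infty$, and $\mathcal E_{n,n,\infty}\asymp n^{-r}\sqrt{\ln n}$.*

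These results have three consequences. First, the orders in Theorems 1 and 2 are symmetric in $m$ and $n$. In this sense an optimally designed functional is worth one random example, up to a constant.

Second, neither resource can replace the other. In Theorem 1 a budget $K$ spent on one resource yields $K^{-s+\theta}$. It yields $K^{-s}$ precisely when $m\asymp n$. This is the best order attainable even with $K$ randomly chosen functionals.

Third, the ratio $r/l$ does not determine the joint value of the resources. For $p=2$ and $q=\infty$ the orders are as follows.

| Class | $n$ examples | $n$ functionals | Both |
|---|---|---|---|
| $W_2^{3,1}$ | $n^{-5/2}$ | $n^{-5/2}$ | $n^{-3}(\ln n)^{1/2}$ |
| $W_2^{9,3}$ | $n^{-5/2}$ | $n^{-5/2}$ | $n^{-20/7}(\ln n)^{5/14}$ |

*Remark.* For $q\le p$ there is no such reinforcement: (4) and (11) below give $\mathcal E_{m,n,q}\asymp(m+n)^{-s}$. This case is essentially contained in [5, 8].

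## 4. PAC-LEARNING WITH BOTH KINDS OF INFORMATION

We first make the estimate of Example 1 precise.

LEMMA 1. *Let $D,\nu,d$ be positive integers with $d\le\nu^D$. There is a $d\times d$ matrix $G$ of rank at most $\nu$ with the following property. Let $Y_k$ be finitely many independent random vectors in $\mathbb R^d$, and put*

$$a=\sum_k\mathrm EY_k,\qquad\bar a=Ga+(I-G)\sum_kY_k.$$

*Then for $2\le v\le\infty$,*

$$\mathrm E|\bar a-a|_v\le C_D\Big(\frac{\min\{v,\ln2d\}}{\nu}\sum_k\mathrm E\|Y_k\|_1^2\Big)^{1/2}.$$

*Proof.* We choose $G$ so that the entries of $I-G$ are at most $C_D\nu^{-1/2}$ in absolute value. If $\nu<16D$, take $G=0$. Otherwise take a prime $\wp\in[\nu/4,\nu/2]$. Since $\wp^{2D}\ge\nu^D$, there are distinct polynomials $f_1,\dots,f_d$ over $\mathbb F_\wp$ of degree at most $2D$ with zero constant term. Set

$$G_{ij}=\frac1\wp\sum_{t\in\mathbb F_\wp}\cos\frac{2\pi(f_i(t)-f_j(t))}{\wp}.$$

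The rank is at most $2\wp\le\nu$, and $G_{ii}=1$. Weil's theorem [10, Theorem 5.38] bounds the exponential sum of a polynomial of degree $k$, $0<k<\wp$, by $(k-1)\sqrt\wp$. Hence $|G_{ij}|\le2D/\sqrt\wp$ for $i\ne j$.

Now $\bar a-a=\sum_k(I-G)(Y_k-\mathrm EY_k)$. For $v<\infty$, symmetrization and Khintchine's inequality in each coordinate give

$$\mathrm E|\bar a-a|_v\le2\sqrt v\;\mathrm E\Big(\sum_k\|(I-G)Y_k\|_\infty^2\Big)^{1/2}.$$

Here $\|(I-G)Y_k\|_\infty\le C_D\nu^{-1/2}\|Y_k\|_1$. For $v>\ln2d$, use $|\cdot|_v\le e|\cdot|_w$ with $w=\max\{2,\ln2d\}$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Let $(L,\Gamma)$ be $(\ln\rho,\Gamma_1)$ for Theorem 1 and $(\ln K,\Gamma_2)$ for Theorem 2. By (4) we may assume that $\Gamma$ exceeds a large constant. Then

$$\min\{m,n\}\ge K/\rho\ge K^{1-2/p}\Gamma^2.$$

So $m$ and $n$ are large, and by (A) we have $K\le n^C$. By Markov's inequality it suffices to bound the expected loss.

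*A first approximation.* Let $j_0$ be the largest $j$ with $\dim V_j\le K/4$. If $n\ge m$, spend at most $n/2$ functionals to obtain $h_0=\Pi_{j_0}g$. Otherwise apply (3) to half of the examples and put $h_0=\Pi_{j_0}h$. In both cases $u=g-h_0$ satisfies $\mathrm E\|u\|_{L_p}\le CK^{-s}$. There remain $m'\ge m/2$ examples independent of $u$.

Write $a_j=a_j(u)$. For $j>j_0$ we have $a_j=a_j(g-\Pi_{j-1}g)$. Hence for all $j$,

$$\mathrm E|a_j|_p\le CR_j,\qquad R_j=\max\{K,M_j\}^{-s}.\tag{5}$$

*The information operator.* Put $M_*=K\Gamma^{1/\kappa}\le K^2$, and let $J$ be the least $j$ with $M_j\ge M_*$. Let $j^*=j_0$ for Theorem 1 and $j^*=J$ for Theorem 2. Define

$$n_j=\Big\lfloor\frac{n}{8(1+|j-j^*|)^2}\Big\rfloor,\qquad0\le j\le J.$$

Then $\sum n_j\le n/2$. Since $J\le C\ln n$, we have $n_j\ge\sqrt n$, and so $d_j\le n_j^D$ for a constant $D$. Let $G_j$ be the matrix of Lemma 1 for $\nu=n_j$ and $d=d_j$. The remaining functionals reveal the vectors $G_ja_j(g)$. The learner knows $h_0$, and therefore knows $G_ja_j$.

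*The hypothesis.* For each remaining example put $Y_k=(M_j/m')u(x_k)\psi_j(x_k)$. Given $u$, the means of these vectors add up to $a_j$. By (2), $\sum\mathrm E\|Y_k\|_1^2\le CM_j^2\|u\|_{L_2}^2/m$.

Take $v=v_0\ln\rho$ for Theorem 1, with a constant $v_0\ge2q$ chosen below, and $v=\infty$ for Theorem 2. Since $p\ge2$, Lemma 1 provides $\bar a_j$ with

$$\mathrm E|\bar a_j-a_j|_v\le C\sigma_j,\qquad\sigma_j=K^{-s}M_j\sqrt{\frac L{mn}}\,(1+|j-j^*|).\tag{6}$$

Let $\hat a_j$ minimize the strictly convex function $(|a|_p/R_j)^2+(|\bar a_j-a|_v/\sigma_j)^2$. Put $\Xi=|a_j|_p/R_j+|\bar a_j-a_j|_v/\sigma_j$. Comparison with $a=a_j$ gives

$$|\hat a_j-a_j|_p\le2R_j\Xi,\qquad|\hat a_j-a_j|_v\le2\sigma_j\Xi.$$

By Hölder's inequality, (5) and (6), we get $\mathrm E|\hat a_j-a_j|_q\le CR_j^{1-b}\sigma_j^b$, where $b=\beta/(1-p/v)$. The hypothesis $\hat h=h_0+\sum_{j\le J}\langle\hat a_j,\psi_j\rangle\in V_J$ thus satisfies

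$$\mathrm E\|g-\hat h\|_{L_q}\le CM_*^{-s+\theta}+C\sum_{j\le J}R_j^{1-b}\sigma_j^b.\tag{7}$$

*The case $q<p(s+1)$.* This condition is equivalent to $\beta<s/(s+1)$, and also to $\beta<(s-\theta)/\kappa$. So the first term of (7) is at most $CK^{-s+\theta}\Gamma_1^{-\beta}$.

Choose $v_0$ so large that $b\le b_0<s/(s+1)$ for a constant $b_0$. Apart from the factor $(1+|j-j_0|)^b$, the summands vary like $M_j^b$ for $j\le j_0$ and like $M_j^{b-s(1-b)}$ for $j>j_0$. They therefore decay geometrically away from $j_0$, and their sum is at most $CK^{-s}(\rho\ln\rho)^{b/2}$. Since $b-\beta\le C/\ln\rho$, this is at most

$$CK^{-s}(\rho\ln\rho)^{\beta/2}=CK^{-s+\theta}\Gamma_1^{-\beta}.$$

*The case $q>p(s+1)$.* Now $b=\beta$ and $M_*^\kappa=K^s\sqrt{mn/\ln K}$, so $\sigma_J\asymp M_*^{-s+1/p}$. As $R_j\le M_j^{-s}$, the $j$th summand is at most

$$CM_*^{-s+\theta}(M_j/M_J)^{\beta-s(1-\beta)}(1+J-j)^\beta.$$

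The exponent $\beta-s(1-\beta)$ is positive. Hence (7) is at most $CM_*^{-s+\theta}$, as required. ∎

*Remark.* For $q=p(s+1)$ the last argument loses at most a factor $\ln^2K$. Together with the lower bound of Theorem 1, this determines the critical case under (A) up to a power of $\ln K$.

## 5. THE LOWER BOUNDS

Fix any linear operator $N$ with values in $\mathbb R^n$. The target will be the sum of a function with a few spikes, lying in the kernel of $N$, and a smooth Gaussian function. The examples are exact, but the Gaussian part acts on them as noise.

The first lemma prevents $N$ from concentrating on a few cubes. For matrices of rank one it is [3, Lemma 1].

LEMMA 2. *Let $B_1,\dots,B_d$ be positive semidefinite $n\times n$ matrices and let $\alpha>0$. There are weights $\omega_i\in[0,1]$, at most $n/\alpha$ of them different from $1$, such that $\omega_iB_i\preceq\alpha\sum_j\omega_jB_j$ for all $i$.*

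*Proof.* For $\epsilon>0$ put $\Sigma=\epsilon I+\sum\omega_jB_j$. The function $\alpha\sum\ln\omega_i-\ln\det\Sigma$ attains its maximum on $(0,1]^d$. At a maximum, $t_i=\omega_i\operatorname{tr}(\Sigma^{-1}B_i)\le\alpha$, with equality if $\omega_i<1$. Since $\sum t_i\le n$, at most $n/\alpha$ weights differ from $1$. Also $t_i\le\alpha$ implies $\omega_iB_i\preceq\alpha\Sigma$. Let $\epsilon\to0$ along a sequence for which the weights converge and the exceptional set is constant. ∎

*The spikes.* Let $M=M_j$ for some $j$, and suppose that at least half of the cubes of generation $j$ have been declared *admissible*. Fix a nonzero smooth $\phi$ with $0\le\phi\le1$ and support in the open unit cube. Let $\phi_i$ be its copy on the $i$th cube.

Apply Lemma 2 with $\alpha=4n/M$ to the matrices $N(\phi_i)N(\phi_i)^T$ of the admissible cubes. Put $\varphi_i=\sqrt{\omega_i}\phi_i$ for these cubes and $\varphi_i=0$ for the others. The set $\mathscr I$ of admissible $i$ with $\omega_i=1$ has at least $M/4$ elements.

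Define $Sz=\sum z_i\varphi_i$ for $z\in\mathbb R^M$. Let $P$ be the orthogonal projection onto the row space of the matrix $NS$, and let $Q=I-P$. By Lemma 2, every $w$ in this row space has $w_i^2\le\alpha\|w\|_2^2$. Therefore

$$NSQ=0,\qquad P_{ii}\le4n/M,\qquad\|Sz\|_W\le CM^s|z|_p.\tag{8}$$

Let $\Lambda_if$ be the integral of $f$ against the copy of $\phi-\Pi_0\phi$ on the $i$th cube, normalized so that $\Lambda_i\phi_i=1$. These functionals vanish on $V_j$. So $\Lambda=(\Lambda_i)_{i\le M}$ satisfies

$$|\Lambda f|_q\le C\|f\|_{L_q},\qquad|\Lambda f|_p\le CM^{-s}\|f\|_W.\tag{9}$$

*The noise.* A *noise operator* is a linear map $T$ from a Euclidean space to smooth functions such that $\mathrm E\|T\gamma\|_W\le1$ for a standard Gaussian vector $\gamma$. Given $X$, define the cost of imitating a vector $y\in\mathbb R^m$ by

$$F(y)=\inf\{\|b\|_2^2:\ NTb=0,\ (Tb)(x_k)=y_k\text{ for all }k\}.$$

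Write $F_i$ for the cost of the vector of values of $SQe_i$ on $X$.

LEMMA 3. *Let $1\le q\le\infty$. There are constants $C_0\ge e^p$ and $c>0$, depending only on $r,l,p,q$, with the following property. Let $M\ge C_0n$, $C_0/M\le\eta\le1/C_0$ and $a=M^{-s}\eta^{-1/p}$. Suppose that for some noise operator, with $i$ uniform in $\mathscr I$ and independent of $X$,*

$$\mathbf P\big(a^2F_i>\tfrac12\ln(1/\eta)\big)\le\tfrac1{10}.\tag{10}$$

*Then no algorithm using $N$ attains the loss $cM^{-s}\eta^{-\theta}$ with probability at least $1/2$ for every target in $W_p^{r,l}$.*

*Proof.* Let $z_i$, $i\in\mathscr I$, be independent, equal to each of $\pm1$ with probability $\eta/2$ and to $0$ otherwise. Put $z_i=0$ outside $\mathscr I$. Let $\mathscr Z$ be the support of $z$, and let $\mu=\eta|\mathscr I|\ge C_0/4$. With $z,\gamma,X$ independent, set

$$f=aSQz+T\gamma.$$

Since $\sum_iQ_{ji}^2\le1$ and $p\ge2$, Khintchine's inequality gives

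$$\mathrm E|(Qz)_j|^p\le C\,\mathrm E\Big(\sum_iQ_{ji}^2z_i^2\Big)^{p/2}\le C\,\mathrm E\sum_iQ_{ji}^2z_i^2\le C\eta.$$

By (8), $\|f\|_W\le C_1$ with probability at least $0.99$.

Suppose that an algorithm as in the statement exists. Apply it to $f/C_1$ and multiply its output by $C_1$ to obtain $\hat f$. With probability at least $0.49$,

$$\|f\|_W\le C_1\quad\text{and}\quad\|f-\hat f\|_{L_q}\le cC_1a\eta^{1/q}.$$

Call this event $\mathscr A$. On $\mathscr A$, (9) has two consequences. If $c$ is small, at most $\mu/10$ indices have $|\Lambda_i(f-\hat f)|\ge a/4$. Also, at most $C\mu$ indices have $|\Lambda_if|>a/4$. So on $\mathscr A$ the set $\{i\in\mathscr I:|\Lambda_i\hat f|>a/2\}$ has at most $C_2\mu$ elements. Let $\hat{\mathscr Z}$ be this set whenever it has at most $C_2\mu$ elements, and let $\hat{\mathscr Z}$ be empty otherwise. The constants $C_1,C_2,c$ do not depend on $C_0$.

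For $i\in\mathscr I$ we have $\Lambda_if=az_i-a(Pz)_i+\Lambda_iT\gamma$. By (8) and (9),

$$\mathrm E\big[(Pz)_i^2\mid z_i\ne0\big]\le P_{ii}\le4/C_0,\qquad\mathrm E|\Lambda T\gamma|_1\le Ca\eta^{1/p}.$$

Hence the expected number of $i\in\mathscr Z$ with $|\Lambda_if|\le3a/4$ is at most $CC_0^{-1/p}\mu$. Take $C_0$ large. By the inequalities of Markov and Chebyshev, with probability at least $0.91$ this number is at most $0.3\mu$ and $|\mathscr Z|\ge0.9\mu$. If $\mathscr A$ also occurs, then $|\mathscr Z\cap\hat{\mathscr Z}|\ge\mu/2$. Thus

$$\mathrm E|\mathscr Z\cap\hat{\mathscr Z}|\ge\mu/5.$$

We now bound the same expectation from above. Fix $X$ and $i$ with $a^2F_i\le\frac12\ln(1/\eta)$, and let $b$ attain the infimum $F_i$. Changing $z_i$ from $0$ to $\pm1$ has the same effect on the learner's data as replacing $\gamma$ by $\gamma\pm ab$. The likelihood ratio of this Gaussian shift has second moment $e^{a^2F_i}\le\eta^{-1/2}$. By the Cauchy–Schwarz inequality,

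$$\mathbf P(i\in\hat{\mathscr Z}\mid X,z_i=\pm1)\le\eta^{-1/4}\,\mathbf P(i\in\hat{\mathscr Z}\mid X,z_i=0)^{1/2}.$$

Since $|\hat{\mathscr Z}|\le C_2\mu$, the average of the last probability over $X$ and $i$ is at most $2C_2\eta$. So (10) and Jensen's inequality give

$$\mathrm E|\mathscr Z\cap\hat{\mathscr Z}|\le\mu\big(\tfrac1{10}+\sqrt{2C_2}\,\eta^{1/4}\big).$$

For large $C_0$ this is a contradiction. ∎

*Proof of the lower bound in Theorem 1.* Let $M$ be the least $M_j\ge C_3K$, where $C_3$ is large compared with $C_0$. Let every cube be admissible. By (8), $T=\tau SQ$ is a noise operator when $\tau$ is a small constant multiple of $M^{-s}$, and $NT=0$.

Let $\mathscr O$ index the cubes which contain a sample point. Let $U$ be the orthogonal projection onto $\operatorname{span}\{Qe_j:j\in\mathscr O\}$. For $j\in\mathscr O$ we have $(QUe_i)_j=(Qe_i)_j$. So the choice $b=Ue_i/\tau$ shows that $F_i\le U_{ii}/\tau^2$.

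For $j\in\mathscr O$ we also have $Ue_j=UQe_j=Qe_j$, so $U_{jj}=1-P_{jj}$. Consequently

$$\sum_{i\notin\mathscr O}U_{ii}=\operatorname{rank}U-|\mathscr O|+\sum_{j\in\mathscr O}P_{jj}\le\frac{4mn}M.$$

This is the origin of the product $mn$ in Theorem 1. It follows that $U_{ii}\le320mn/M^2$ for all but $m+M/80\le|\mathscr I|/10$ indices. Hence (10) holds whenever

$$\frac{\eta^{-2/p}}{\ln(1/\eta)}\le cC_3^2\rho.$$

The function $t^{2/p}/\ln t$ increases for $t\ge C_0$. So for large $C_3$ the condition holds throughout the range $C_0\le1/\eta\le C_0(\rho\ln\rho)^{p/2}$. Take

$$1/\eta=\min\{M/C_0,\ C_0(\rho\ln\rho)^{p/2}\}\asymp K\Gamma_1^{-p}.$$

Lemma 3 gives the bound $cK^{-s+\theta}\Gamma_1^{-\beta}$. ∎

The choice $\eta=1/C_0$ in the same proof gives

$$\mathcal E_{m,n,q}\ge cK^{-s},\qquad1\le q\le\infty.\tag{11}$$

For Theorem 2 the spikes may be much narrower, while the noise must keep the amplitude $K^{-s}$. The noise then has to live on a coarser scale than the spikes. The learner might cancel it by using close sample points, or by combining the sample with $N$. We spread the noise over several scales to control both effects without a logarithmic loss.

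*Proof of the lower bound in Theorem 2.* Assume first that $l\ge3$.

*Step 1: The noise operator.* Let $j_1$ be the least $j$ with $M_j\ge K$. Call the cubes of generation $j_1+\lambda$ the *cells of level* $\lambda$, and let $K_\lambda=M_{j_1+\lambda}$ be their number. Fix a constant $\lambda_0$ with $(2l+1)2^{1-\lambda_0}\le1/2$. Let $\lambda_1$ be the least $\lambda\ge\lambda_0$ with $\rho^{2^\lambda}\ge100K$. We use the levels $\lambda_0\le\lambda\le\lambda_1$.

In a cell $\Delta$ of level $\lambda$ use local coordinates $t\in[-\frac12,\frac12]^l$. Its *core* is the set $\|t\|_\infty\le\frac12-2^{-\lambda}$. Let $\chi_\lambda$ be a smooth function with support in the open cube, equal to $1$ on the core, and with $\|\chi_\lambda\|_{C^r}\le C2^{r\lambda}$. Define

$$T_\Delta b=\chi_\lambda(t)\sum_{|\nu|<m}b_\nu t^\nu,$$

extended by zero outside $\Delta$. At each level apply Lemma 2 to the matrices $(NT_\Delta)(NT_\Delta)^T$, with $\alpha_\lambda=2^\lambda n/K_\lambda$. For $b=(b_\Delta)$ put $T_\lambda b=\sum_\Delta\sqrt{\omega_\Delta}\,T_\Delta b_\Delta$.

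On $[-\frac12,\frac12]^l$ the series $\sum_\nu\|t^\nu\|_{C^r}$ converges. Therefore

$$\mathrm E\|T_\lambda\gamma\|_W\le C2^{r\lambda}K_\lambda^s=C4^{r\lambda}K_0^s.$$

So for small $c$ we obtain a noise operator by setting

$$T\big((b_\lambda)_\lambda\big)=\sum_\lambda\tau_\lambda T_\lambda b_\lambda,\qquad\tau_\lambda=cK_0^{-s}8^{-r\lambda}.$$

Let $\mathscr G$ be the set of points which at every level lie in the core of a cell of weight $1$. Its complement has measure at most $\sum_\lambda(2l+1)2^{-\lambda}\le1/2$. Up to a null set, $\mathscr G$ is a union of cubes of generation $j_1+2\lambda_1$.

Put $M_*=K\Gamma_2^{1/\kappa}$. Then

$$M_{j_1+2\lambda_1}\le CK(\ln K/\ln\rho)^{2l}\le CM_*.$$

Indeed, if $\rho\ge K^{1/p}$, the ratio of logarithms is bounded. Otherwise $\Gamma_2\ge K^{1/(2p)}/\sqrt{\ln K}$.

Let $M$ be the least $M_j\ge C_3M_*$, with $C_3$ large. We may then declare admissible the cubes of that generation which lie in $\mathscr G$. The constants $C$ below do not depend on $C_3$.

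*Step 2: Interpolation.* Let $\mathscr Y$ be the space of $y\in\mathbb R^m$ with $y_k=0$ whenever $x_k\notin\mathscr G$. Fix $y\in\mathscr Y$ and a level $\lambda$. In each cell take the polynomial

$$\sum_ky_k\prod_{j\ne k}\frac{\langle t-t_j,\,t_k-t_j\rangle}{\|t_k-t_j\|_2^2},$$

where $j,k$ run over the sample points in that cell. Let $b(y)$ collect the coefficients of all these polynomials. It is linear in $y$, vanishes on unoccupied cells, and satisfies $(T_\lambda b(y))(x_k)=y_k$ for all $k$.

The $\ell_1$-norm of coefficients is submultiplicative, and for each factor above it is at most $\frac32\sqrt l/\|t_k-t_j\|_2$. In a cell with $w$ points, the Cauchy–Schwarz inequality costs a factor $w\le2^{w-1}$. Hence

$$\|b(y)\|_2^2\le\sum_k\Omega_ky_k^2,\qquad\Omega_k=\prod_j\frac{5l}{4^{j_1}\|x_k-x_j\|_2^2}.\tag{12}$$

The last product is over all $j\ne k$ for which $x_j$ and $x_k$ lie in the same cube of generation $j_1$. Every factor is at least $1$, so the same $\Omega_k$ serves all levels.

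Since $l\ge3$, the function $\|t\|_2^{-5/2}$ is locally integrable. Conditioning on $x_k$ gives

$$\mathrm E\,\Omega_k^{5/4}\le(1+C/K_0)^m\le C.\tag{13}$$

*Step 3: Correction for $N$.* Keep $\lambda$ fixed. Let $U$ be the orthogonal projection onto the row space of $NT_\lambda$. Let $O_\Delta$ be the coordinate projection belonging to $\Delta$, and let $O$ be the sum of these over occupied cells. Denote by $u_\lambda$ the number of eigenvalues of $OUO$ above $1/2$.

If $b=b(y)$ is orthogonal to the corresponding eigenvectors, then

$$b'=(I-U)\sum_{k\ge0}(OUO)^kb$$

satisfies $Ob'=b$, $NT_\lambda b'=0$ and $\|b'\|_2\le2\|b\|_2$. By (12),

$$F(y)\le4\tau_\lambda^{-2}\sum_k\Omega_ky_k^2\quad\text{on a subspace of }\mathscr Y\text{ of codimension at most }u_\lambda.\tag{14}$$

We next estimate $u_\lambda$. The matrix $OUO$ has the same nonzero eigenvalues as $UOU$. Moreover $UOU\preceq\sum_kB_k$, where $B_k=UO_\Delta U$ for the cell $\Delta$ containing $x_k$. Regard the independent matrices $B_k$ as acting on the range of $U$, which has dimension at most $n$. Then $0\preceq B_k\preceq\alpha_\lambda I$ by Lemma 2, and $\mathrm EB_k=I/K_\lambda$.

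For independent symmetric matrices $A_k$, Tropp [17, Lemma 3.4] shows that

$$\mathrm E\operatorname{tr}\exp\sum_kA_k\le\operatorname{tr}\exp\sum_k\log\mathrm Ee^{A_k}.$$

Take $A_k=\vartheta B_k/\alpha_\lambda$ with $e^\vartheta=K_\lambda/(2m)$. By convexity $e^{A_k}\preceq I+e^\vartheta B_k/\alpha_\lambda$, so the right side is at most $ne^{1/(2\alpha_\lambda)}$. The left side is at least $e^{\vartheta/(2\alpha_\lambda)}\mathrm Eu_\lambda$. Thus

$$\mathrm Eu_\lambda\le n(2em/K_\lambda)^{1/(2\alpha_\lambda)}.\tag{15}$$

As $K_\lambda\ge8^\lambda K$, this is at most $n(m/(eK))^{2^\lambda K/n}$. Using also $(eK/m)^{K/n}\ge\rho$, we obtain

$$\mathrm Eu_\lambda\le\frac{mn}Ke^{-2^\lambda},\qquad\mathbf P(u_{\lambda_1}>0)\le n\rho^{-2^{\lambda_1}}\le\frac1{100}.\tag{16}$$

*Step 4: Averaging over the spikes.* Write $\varphi=(\varphi_i)_{i\le M}$, and let $H$ be the $m\times M$ matrix with rows $(P\varphi(x_k))^T$. Its $i$th column $H_i\in\mathscr Y$ lists the values of $SPe_i$ on $X$. If the $i$th cube is unoccupied, then $F_i=F(H_i)$.

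The vector $\varphi(x)$ has at most one nonzero entry. So $\|P\varphi(x)\|_2^2\le4n/M$ and $\mathrm E\,\varphi(x_k)\varphi(x_k)^T\preceq I/M$. Treating diagonal and off-diagonal entries separately, we get for the Hilbert–Schmidt norm

$$\mathrm E\|HH^T\|_{HS}^2\le\frac{16mn^2+4m^2n}{M^2}\le\frac{16mnK}{M^2}.\tag{17}$$

In the rest of this step, expectations are restricted to the event $u_{\lambda_1}=0$. On this event $F$ is a finite quadratic form on $\mathscr Y$. Write $F(y)=\langle Z\Omega^{1/2}y,\Omega^{1/2}y\rangle$, where $\Omega=\operatorname{diag}(\Omega_k)$ and $Z$ is symmetric.

Let $Z_\lambda$ be the spectral projection of $Z$ for the eigenvalues above $4\tau_\lambda^{-2}$. By (14) and the minimax principle, $\operatorname{rank}Z_\lambda\le u_\lambda$. In particular $Z_{\lambda_1}=0$, and so

$$\sum_iF(H_i)\le4\tau_{\lambda_0}^{-2}\|\Omega^{1/2}H\|_{HS}^2+\sum_{\lambda_0\le\lambda<\lambda_1}4\tau_{\lambda+1}^{-2}\|Z_\lambda\Omega^{1/2}H\|_{HS}^2.\tag{18}$$

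By (13), $\mathrm E\|\Omega^{1/2}H\|_{HS}^2\le Cmn/M$. For the other terms, split $\Omega$ according to whether $\Omega_k\le h$ or $\Omega_k>h$. The Cauchy–Schwarz inequality for the trace gives

$$\|Z_\lambda\Omega^{1/2}H\|_{HS}^2\le2h\sqrt{u_\lambda}\,\|HH^T\|_{HS}+\frac{8n}M\sum_k\Omega_k1_{\{\Omega_k>h\}}.$$

By (13), (16) and (17), the expectation is at most

$$C\frac{mn}M\big(he^{-2^\lambda/2}+h^{-1/4}\big).$$

With $h=e^{2^\lambda/4}$ this is at most $Ce^{-2^\lambda/16}mn/M$. Since $\tau_{\lambda+1}^{-2}\le CK_0^{2s}64^{r\lambda}$, the resulting series converges, and the expectation of (18) is at most $CK_0^{2s}mn/M$.

*Step 5: Conclusion.* A uniform $i\in\mathscr I$ is occupied with probability at most $4m/M\le1/100$. By (16) and Markov's inequality, with probability at least $9/10$,

$$F_i\le CK_0^{2s}mn/M^2.\tag{19}$$

Take $\eta=C_0/M$, so that $a\le M^{-s+1/p}$. We have $\kappa>1$ and $M_*^{2\kappa}\ge K^{2s}mn/\ln K$. Thus for large $C_3$, (19) implies

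$$a^2F_i\le CK_0^{2s}mn\,M^{-2\kappa}\le CC_3^{-2}\ln K\le\tfrac12\ln(1/\eta).\tag{20}$$

Lemma 3 gives a lower bound of order $M_*^{-s+\theta}$, as claimed.

*The case $l=2$.* Let $j_1$ be the least $j$ with $M_j\ge K\ln(eK)$. Use the single level $\lambda_1=\lambda_0\ge5$, and let $M$ be the least $M_j\ge C_3M_*\ln(eK)$. Then (15) gives $\mathrm Eu_{\lambda_0}\le n(eK)^{-16}\le1/100$.

With probability at least $0.99$, all distances between sample points exceed $1/(20K)$. The expectation of $\Omega_k$ restricted to this event is at most $(1+C\ln(eK)/K_0)^m\le C$. Only the first term of (18) is present, so (19) follows. Since $\kappa>s$, (20) holds as well. Lemma 3 gives a lower bound of order $(M_*\ln K)^{-s+\theta}$. ∎

## 6. PAC-LEARNING A UNIVARIATE TARGET CLASS

On an interval, clusters of sample points are frequent enough to cancel the coarse part of the target.

*Proof of Theorem 3.* By (11) and the boundedness of the class, we may assume that $n$ is large. Take $j_0$ and $n_j$ as in Section 4, with $j^*=j_0$, but choose $J$ with $M_J\asymp n^2$. By (1), $\|g-\Pi_Jg\|_{L_\infty}\le Cn^{-r}$. The functionals reveal $\Pi_{j_0}g$ and $G_ja_j(g)$ for $j_0<j\le J$.

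The learner uses a Poisson number of examples with mean $n/2$. This number exceeds $n$ with probability at most $\delta/2$, and we count that event as a failure.

Fix $j>j_0$. The ordered lists of points in the intervals $\Delta$ of generation $j-1$ are independent. Each list has at least $r+1$ points with a probability $\pi_j\ge c(n/M_j)^{r+1}$. When it does, let $g_\Delta$ be the polynomial of degree less than $r$ which interpolates $g$ at the first $r$ points. Let $x$ be the next point, and put

$$Y_\Delta=2\pi_j^{-1}(g-g_\Delta)(x)\,\psi_j(x).$$

Otherwise put $Y_\Delta=0$. On $\Delta$, the entries of $\psi_j$ are orthogonal to $g_\Delta$. Hence $\sum_\Delta\mathrm EY_\Delta=a_j(g)$.

By Rolle's theorem, each derivative of $g-g_\Delta$ of order less than $r$ vanishes somewhere in $\Delta$. So $|g-g_\Delta|\le|\Delta|^{r-1/2}\|g^{(r)}\|_{L_2(\Delta)}$ on $\Delta$, and

$$\sum_\Delta\mathrm E\|Y_\Delta\|_1^2\le C\pi_j^{-1}M_j^{1-2r}\le Cn^{1-2r}(M_j/n)^{2-r}.$$

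With $v=\max\{2,q\}$, Lemma 1 provides $\bar a_j$ satisfying

$$\mathrm E|\bar a_j-a_j(g)|_q\le C\sqrt{\min\{v,\ln n\}}\;n^{-r}(M_j/n)^{1-r/2}(1+j-j_0).$$

Since $r\ge3$, these bounds are summable in $j$. The hypothesis $\Pi_{j_0}g+\sum_{j_0<j\le J}\langle\bar a_j,\psi_j\rangle$ gives both upper bounds.

The lower bound for $q<\infty$ is (11). For $q=\infty$ we use a Gaussian target, as in [5]. Take a power of two $M\in[4n,8n)$ and put $g=cM^{-r}\sum_{i\le M}\gamma_i\phi_i$. For small $c$ it belongs to $W_p^{r,1}$ with probability at least $0.9$. Given $X$, the data are at most $M/2$ linear functionals of $\gamma$.

After conditioning on at most $3M/4$ linear functionals, the variances of the coordinates of $\gamma$ add up to at least $M/4$. We can therefore select $M/4$ coordinates in succession, each with variance at least $1/4$ given the data and the earlier ones. Any estimate of $\gamma$ is thus within $\frac12\sqrt{\ln M}$ in every coordinate with probability at most

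$$\mathbf P\big(|\gamma_1|\le\sqrt{\ln M}\big)^{M/4},$$

which tends to zero. Since $\Lambda_ig=cM^{-r}\gamma_i$, (9) gives $\mathcal E_{n,n,\infty}\ge cn^{-r}\sqrt{\ln n}$. ∎

## 7. CONCLUSION

For Sobolev classes with $2\le p<q$, fixed linear information and uniformly drawn examples are worth more together than apart. Within the ranges of Theorems 1 and 2, their joint value is determined up to constants by the total $m+n$ and the imbalance $(m+n)^2/(mn)$. For large $q$ the dimension of the domain matters as well, through the frequency of close sample points.

We have not determined the exact logarithmic factor at $q=p(s+1)$ in general, or above that value when $l=2$. Also open are the univariate problem above that value beyond Theorem 3, the case $p=2$ without (A), and the case $q>p$ with $p<2$.
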